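# One Private Report for All Rank-Based Audits: Privacy Costs a Constant Factor When Groups Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

In platform-supported auditing, a platform scores an auditor's audience with its relevance estimator and returns a differentially private summary. Imana, Korolova and Heidemann proposed this framework and showed, for one fairness metric, that privacy increases the required audience by a constant factor. Their framework leaves the choice of metric to the auditor, but their guarantee does not extend to other choices.

We prove a constant-factor guarantee simultaneously for all statistics of the order in which the estimator ranks the groups' members. We give a simple $\epsilon$-differentially private report that does not depend on the statistic. Every statistic of the raw ranking of $n$ independently sampled users has a counterpart computed from the report on $O(n/\epsilon)$ users. The counterpart always has exactly the same expectation. Its variance is no larger if the groups *overlap*, meaning that each group holds at least a share $\beta$ of the users at every score. The hidden constant is large, but depends only on $\beta$ and the number of groups.

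Tests of exact equality of opportunity have the same $O(1/\epsilon)$ overhead with no overlap assumption on the unfair alternatives. For general audits, we show that the factor $1/\epsilon$ and a polynomial dependence on $1/\beta$ are both necessary.

## 1 Introduction

Relevance estimators decide which users are shown a job ad, a housing ad or a political post. Outside researchers want to know whether these estimators treat demographic groups differently. Platforms answer that relevance scores expose both their users and their models.

Imana, Korolova and Heidemann [1] proposed a way to meet both concerns. The auditor submits a piece of content and an audience with known demographics, and the platform returns a noisy histogram of scores for each group. They compare sample size bounds for measuring the equality-of-opportunity gap $\alpha$ with and without differential privacy (DP). The ratio is at most 6.34 when $\epsilon>\alpha/2$.

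Their aim is broader than this result. They want one interface that serves many fairness metrics, and they leave open how to divide a privacy budget among several questions about one audience. An auditor may care about the largest gap between score distributions, the exposure each group receives near the top, or a narrow band of scores in which one group is concentrated. Some of these questions arise only after the report is issued. Can one private report answer all of them about as well as the raw data?

We answer this question for *rank statistics*: arbitrary functions of the list of group labels sorted by score. We assume no linearity, smoothness or bounded sensitivity. Throughout, users are sampled independently and $0<\epsilon\le1$.

Our first contribution is *a private report of the ranking itself* (§3). The platform subsamples the audience, sorts it, randomizes the labels, and inserts bursts of decoys. The report satisfies pure $\epsilon$-DP on every input and uses the scores only through their order.

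Our second and main contribution is to show that *the report replaces the raw ranking at a constant-factor cost* (§4.2). Suppose there are $d$ groups, each holding at least a share $\beta$ at every score. We give an explicit linear map that turns any rank statistic of $n$ users into a statistic of the report with the same mean and no larger variance. It requires

$$N=O\!\left(\frac{d^2\log(1/\beta)}{\beta}\cdot\frac n\epsilon\right)$$

users. The ratio $N/n$ does not depend on $n$, the number of possible scores, the statistic, or how many statistics are computed.

Our third contribution is to *determine the role of overlap* (§4.3). To test exact equality of opportunity, the auditor needs no assumption on the unfair alternatives. For general audits some assumption is unavoidable: without overlap, any single report that serves all rank tests on $n$ users needs $\Omega(n^{5/4}/\epsilon)$ users.

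## 2 The Need for a Metric-Independent Guarantee

### 2.1 What Existing Private Methods Leave Out

**One budget per question:** Private versions of many two-sample tests are known [2–5]. Subsample-and-aggregate makes any one test private with overhead $O(1/\epsilon)$ at constant error [6, 7]. These methods need the test before the data are processed, and each further test spends more budget.

**Loss of fine structure:** A noisy histogram can be reused freely, but its guarantee concerns counts in bins. It does not cover statistics that depend on which users are adjacent in the ranking, such as the number of runs.

**Dependence on the score range:** Private synthetic samples would support every statistic. The multi-sampling bounds of [8] have overhead at least proportional to the number of possible values, so they do not apply to real-valued scores.

**Variance of debiasing:** Very general functions of a noisy histogram can be estimated without bias, but the variance can be exponential in the number of bins [9].

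### 2.2 Rankings as the Object of an Audit

Suppose content is delivered to the users whose scores exceed a threshold. Then the ranking determines the demographics of delivery at every level of reach. Mann–Whitney statistics, top-$k$ shares, position-discounted exposure, scan statistics over ranks and runs statistics are all functions of the ranking. So is the gap between empirical distribution functions that [1] proposes for continuous scores.

Rankings also fit the platform's interest in secrecy. For scores without ties, any symmetric statistic that is unchanged by increasing transformations of the scores is a rank statistic. These are therefore the audits that remain possible when the score scale is kept confidential.

## 3 Privacy-Preserving Release of Rankings

### 3.1 Steps of the Report

Let $A$ be the set of group labels, with $d=|A|\ge2$. A *tag* is a vector $s\in\{-1,+1\}^A$. Put

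$$\theta=\frac{\epsilon}{160},\qquad h(k)=\frac{c\,16^{-k}}{(k+1)^2}\quad(k=0,1,2,\dots),$$

where $c\in[0.98,1]$ makes $h$ a probability distribution. After receiving the content and the labeled audience, the platform takes four steps.

1. **Subsample.** Keep each user independently with probability $\theta$.
2. **Sort.** List the kept users by decreasing score, breaking ties with independent uniform numbers.
3. **Tag.** Replace each user who has label $a$ by an independent tag $s$, drawn with probability $2^{-d}(1+s_a/2)$.
4. **Insert decoys.** In every gap of the list, including its two ends, independently draw $k\sim h$ and insert a *burst* of $k$ independent uniform tags. An empty list has one gap.

The report $Z=(Z_1,\dots,Z_M)$ is the resulting sequence of tags. It does not mark the decoys. Its only parameters are $A$ and $\epsilon$.

### 3.2 Trust Model and Limitations

As in [1], the platform follows the protocol, and adding a user to the audience does not change anyone else's score. One report concerns one piece of content.

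Statistics that need score values or bin boundaries are outside our scope. This includes the per-bin gap that [1] uses for discrete scores. A statistic may be chosen after the report is issued at no privacy cost. As with raw data, the accuracy guarantees assume that it was not selected by inspecting the data.

Our constants are not optimized, and are far too large to guide recruitment. The results determine how the cost of privacy scales.

## 4 Sample Size Required for Rank-Based Audits with Privacy

### 4.1 Setup and Assumptions

A mechanism is *$\epsilon$-DP* if adding or removing one user changes the probability of any set of outputs by a factor of at most $e^\epsilon$ [10].

A *population* is a distribution of pairs (label, real score), and users are drawn i.i.d. from it. For equality of opportunity, the population consists of the qualified users.

**Definition 4.1 (Rank statistic).** The *ranking* $W_n\in A^n$ lists the labels of $n$ users by decreasing score, with ties broken at random. A *rank statistic* is any function $T:A^n\to\mathbb R$. A *rank test* is a rank statistic with values in $\{0,1\}$.

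**Definition 4.2 (Overlap).** Let $0<\beta\le1/d$. A population has *$\beta$-overlap* if $\Pr[\text{label}=a\mid\text{score}]\ge\beta$ almost surely, for every $a\in A$.

Give each user the *position* $U$, defined as the probability that a fresh user is ranked above them. Because ties are broken at random, $U$ is uniform on $[0,1]$, and the ranking lists users by increasing position. Overlap implies $\Pr[\text{label}=a\mid U]\ge\beta$. Conditioning on all positions gives

$$\Pr[W_n=\omega]\ge\beta^n\qquad\text{for all }\omega\in A^n.\tag{1}$$

Overlap permits large disparities, and the group shares may vary arbitrarily fast with the score.

We use three published results.

- **Binomial and Poisson laws [11].** For every $r$, $\Pr[\mathrm{Bin}(N,\theta)=r]\le(1-\theta)^{-1}\Pr[\mathrm{Poi}(\theta N)=r]$.
- **Hoeffding decomposition [12, 13].** A square-integrable function $F$ of independent variables is an orthogonal sum $\sum_SF_S$. Here $F_S$ depends only on the variables in $S$ and has mean zero in each of them. In particular, $\operatorname{Var}F=\sum_{S\ne\emptyset}\mathbb EF_S^2$.
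- **Fock space identity [14].** Let $G$ be a square-integrable function of a Poisson process with intensity measure $\Lambda$. Let $D_zG$ be the change in $G$ when a point $z$ is added. Then
$$\mathbb EG^2=(\mathbb EG)^2+\sum_{J\ge1}\frac1{J!}\int(\mathbb E\,D_{z_1}\cdots D_{z_J}G)^2\,d\Lambda^J.$$

### 4.2 Result: Every Rank Statistic Has a Private Counterpart

Define

$$\kappa=4\cdot10^9\cdot\frac{d^2\ln(1/\beta)}{\beta\,\epsilon}.$$

**Theorem 1.** *Let $0<\epsilon\le1$ and $0<\beta\le1/d$. The report $Z$ is $\epsilon$-DP. Let $n,j\ge1$ be integers, and let $Z$ be computed from $N\ge j\kappa n$ i.i.d. users. There is a linear map $T\mapsto\widetilde T$, not depending on the population, such that for every rank statistic $T:A^n\to\mathbb R$:*

*(a) $\mathbb E\,\widetilde T(Z)=\mathbb E\,T(W_n)$ for every population;*

*(b) $\operatorname{Var}\widetilde T(Z)\le\frac1j\operatorname{Var}T(W_n)$ for every population with $\beta$-overlap.*

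Whatever $T$ is meant to estimate, $\widetilde T$ therefore has no larger mean squared error at each population with overlap. By linearity, (b) also holds for the covariance matrix of any finite family of statistics, in the positive semidefinite order.

We prove the theorem through three lemmas. The first establishes privacy, the second removes the noise in expectation, and the third bounds the variance.

**Lemma 4.1.** *The report is $\epsilon$-DP.*

*Proof.* Let $P_D$ be the law of the report on an audience $D$. Its law on $D\cup\{u\}$ is $(1-\theta)P_D+\theta P_u$, where $P_u$ is the law given that $u$ is kept. We show that $P_u\le160P_D$ pointwise.

Fix the tie-breakers, the other kept users and their tags. Also fix the bursts in every gap except the one into which $u$ falls. Under $P_D$, that gap holds a given string of $k$ tags with probability $2^{-dk}h(k)$. Under $P_u$ it holds a burst, the tag of $u$, and another burst. The same string then has probability at most

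$$\tfrac32\,2^{-dk}\sum_{k_1+k_2=k-1}h(k_1)h(k_2).$$

Put $i=k_1+1$ and $i'=k_2+1$, so that $i+i'=k+1$. Then

$$\frac{h(k_1)h(k_2)}{h(k)}=16c\left(\frac1i+\frac1{i'}\right)^2\le32\left(\frac1{i^2}+\frac1{i'^2}\right).$$

These ratios sum to at most $64\pi^2/6<106$, which proves $P_u\le160P_D$. The ratio of the two report laws thus lies in $[1-\theta,\,1+160\theta]\subseteq[e^{-\epsilon},e^\epsilon]$. ∎

The factor $(k+1)^{-2}$ in $h$ is what makes this proof work. For a geometric $h$, the sum of ratios would grow linearly in $k$.

We next describe how the auditor reads the report. Let $A^*$ be the set of finite words over $A$. Write $[\omega]$ for the point mass on $\omega$, and $\mathbf 1$ for the point mass on the empty word. Multiply absolutely summable signed measures on $A^*$ by extending the rule $[\omega][\omega']=[\omega\omega']$ bilinearly. Total mass is multiplicative, and a product of probability laws is the law of a concatenation of independent words. Write $\langle\mu,F\rangle=\sum_\omega\mu(\omega)F(\omega)$.

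For a parameter $0<\lambda\le1/(4d)$, define

$$\nu(s)=\mathbf 1+2\lambda\sum_{a\in A}s_a([a]-\mathbf 1),\qquad\nu(Z)=\nu(Z_1)\cdots\nu(Z_M).$$

**Lemma 4.2.** *Given the sorted labels of the kept users, $\mathbb E\,\nu(Z)$ is the law of the word obtained by retaining each of these labels independently with probability $\lambda$.*

*Proof.* A decoy has $\mathbb E\,\nu(s)=\mathbf 1$. The tag of a user with label $a$ has $\mathbb Es_a=1/2$, and its other coordinates have mean zero. Hence it has $\mathbb E\,\nu(s)=(1-\lambda)\mathbf 1+\lambda[a]$. The tags are independent given the burst lengths, so these expectations multiply. All sums converge absolutely, because $\nu(s)$ has total variation norm at most 2 and $h(k)\le16^{-k}$. ∎

So $\nu(Z)$ is an unbiased signed estimate of the entire distribution of a smaller raw ranking. Its total variation norm can be exponentially large, and the main difficulty is to control its fluctuations. We first do so when the number of kept users is Poisson.

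**Lemma 4.3.** *Let $L\ge1$ be an integer, $m\ge10^6d^2L$ and $\lambda=\beta L/m$. Suppose the population has $\beta$-overlap and the number of kept users is $\mathrm{Poi}(m)$. Let $X$ be the ranking of $\mathrm{Poi}(\beta L)$ users. Then, for every bounded $F:A^*\to\mathbb R$, the variable $G=\langle\nu(Z),F\rangle$ has mean $\mathbb EF(X)$ and*

$$\operatorname{Var}G\le0.3\left(\operatorname{Var}F(X)+\beta^{2L}\|F\|_\infty^2\right).$$

*Proof.* The mean follows from Lemma 4.2. For the variance, we expand $G$ in terms of the effects of inserting words into $X$. A burst inserts several letters at a single position, which a Poisson sample never does. However, $F$ sees only the order of the letters. We can therefore compare the burst with an ordinary sample spread over a window whose length is proportional to the number of inserted letters.

**Step 1: each user contributes a small factor.** Put $\rho=40/\beta$ and $\|\mu\|=\sum_\omega|\mu(\omega)|\rho^{|\omega|}$. This norm is submultiplicative. Since $\lambda\le\beta/(10^6d^2)$,

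$$\|\nu(s)-\mathbf 1\|\le2\lambda d(\rho+1)\le x,\qquad\text{where }x=160\lambda d/\beta\le1.$$

For a kept user, let $\mathbf 1+\phi$ be the product of $\nu$ over the user's tag and the burst that follows it. Let $\mathbf 1+\phi_0$ be the product over the initial burst. Both $\phi$ and $\phi_0$ have total mass zero, and $\mathbb E\phi_0=0$.

If the burst has length $k$, then $\|\phi\|\le(1+x)^{k+1}-1\le2^{k+1}x$. Whatever the user's position,

$$\mathbb E\|\phi\|^2\le x^2\sum_kh(k)4^{k+1}\le5x^2.\tag{2}$$

The same bound holds for $\phi_0$.

**Step 2: expansion in insertions.** For $u\le u'$, let $p_{u,u'}$ be the law of the label word of a Poisson process of users with rate $\lambda m$ on the positions $(u,u')$. Then $p_{u,u'}p_{u',u''}=p_{u,u''}$ and $X\sim p_{0,1}$. As in Lemma 4.2, $p_{u,u'}$ is the expected ordered product of the factors $\mathbf 1+\phi$ of the kept users in $(u,u')$.

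The kept users, marked with their tags and bursts, form a Poisson process. By (2), $G$ is square-integrable. Applying the difference operator for an added user replaces that user's factor $\mathbf 1+\phi$ by $\phi$. We apply the Fock space identity conditionally on $\phi_0$, and then average over $\phi_0$. The terms linear in $\phi_0$ vanish, leaving

$$\operatorname{Var}G=\sum_{J\ge1}\int_{0\le u_1<\dots<u_J\le1}\mathbb E\big\langle p_{0,u_1}\phi^{(1)}p_{u_1,u_2}\cdots\phi^{(J)}p_{u_J,1},F\big\rangle^2\prod_i\Lambda(du_i).\tag{3}$$

Here $\Lambda$ is $m$ times Lebesgue measure plus a unit atom at 0. The $\phi^{(i)}$ are independent. Each is distributed as $\phi$ for a user at $u_i$, or as $\phi_0$ if $u_i=0$.

A *configuration* $\mathcal C$ is a list $(u_1,\omega_1),\dots,(u_J,\omega_J)$ with $J\ge1$, increasing positions and nonempty words. Its size and its effect on $F$ are

$$K(\mathcal C)=\sum_i|\omega_i|,\qquad\Delta(\mathcal C)=\big\langle p_{0,u_1}([\omega_1]-\mathbf 1)p_{u_1,u_2}\cdots([\omega_J]-\mathbf 1)p_{u_J,1},F\big\rangle.$$

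Since $\phi$ has mass zero, $\phi=\sum_{|\omega|\ge1}\phi(\omega)([\omega]-\mathbf 1)$. By Cauchy–Schwarz, the square in (3) is at most

$$\prod_i\|\phi^{(i)}\|\sum_{\omega_1,\dots,\omega_J}\Delta(\mathcal C)^2\prod_i|\phi^{(i)}(\omega_i)|\rho^{-|\omega_i|}.$$

Let $g_u(\omega)=\mathbb E\big[\|\phi\|\,|\phi(\omega)|\big]\rho^{|\omega|}$, for the $\phi$ belonging to position $u$. Let $\Gamma$ be the measure $\prod_ig_{u_i}(\omega_i)\Lambda(du_i)$ on configurations. We obtain

$$\operatorname{Var}G\le\int\rho^{-2K(\mathcal C)}\Delta(\mathcal C)^2\,\Gamma(d\mathcal C).\tag{4}$$

Split $[0,1]$ into $L$ equal *cells*. By (2), $\sum_\omega g_u(\omega)\le5x^2$. The total weight of single insertions in one cell is therefore at most

$$(\beta/\lambda+1)\,5x^2\le256000\,\lambda d^2/\beta\le0.3.$$

Hence, for any set $V$ of cells,

$$\Gamma\{\text{all positions lie in }V\}\le e^{0.3|V|}-1\le0.3\,e^{|V|}.\tag{5}$$

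**Step 3: windows.** Fix a configuration of size $K\le L$. For each cell containing insertions, choose an interval of cells that contains it and has one cell per letter inserted there. Whenever two intervals intersect, replace them by one interval that contains both and whose length is the sum of their lengths. This is possible because the lengths always sum to $K\le L$.

The process ends with disjoint intervals $\gamma$, which we call *windows*. They cover all the insertions, and a window of $|\gamma|$ cells contains exactly $|\gamma|\ge1$ inserted letters. Their union $V(\mathcal C)$ has $K$ cells. We make all choices by a fixed rule.

**Step 4: the effect of one configuration.** Write $X$ as the concatenation of its $L$ independent cell words. Let $X_\gamma$ be the word in the window $\gamma$, with law $p_\gamma$. Its length is Poisson with mean $\ell=\beta|\gamma|$. By overlap,

$$p_\gamma(\omega)\ge e^{-\ell}(\beta\ell)^{|\omega|}/|\omega|!\,.$$

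Let $\xi$ be the law of this word after a total of $k\le|\gamma|$ fixed letters are inserted at fixed positions. The length under $\xi$ is $k+\mathrm{Poi}(\ell)$. Grouping words by length and using $(k+i)!/i!\le2^{k+i}k!$ gives

$$\sum_\omega\frac{\xi(\omega)^2}{p_\gamma(\omega)}\le\sum_{i\ge0}\frac{(e^{-\ell}\ell^i/i!)^2\,(k+i)!}{e^{-\ell}(\beta\ell)^{k+i}}\le k!\left(\frac2{\beta\ell}\right)^ke^{2\ell/\beta}\le\left(\frac{2e^2}{\beta^2}\right)^{|\gamma|}.\tag{6}$$

The last step uses $k!\le|\gamma|^k$.

Let $\mu_\gamma$ be the part of the product defining $\Delta(\mathcal C)$ that lies in $\gamma$. It contains a factor $[\omega_i]-\mathbf 1$, so its mass is zero. Expanding all such factors writes $\mu_\gamma$ as a signed sum of at most $2^{|\gamma|}$ laws of the form $\xi$. Thus $\psi_\gamma=\mu_\gamma(X_\gamma)/p_\gamma(X_\gamma)$ satisfies

$$\mathbb E\psi_\gamma=0,\qquad\mathbb E\psi_\gamma^2\le(8e^2/\beta^2)^{|\gamma|}\le(60/\beta^2)^{|\gamma|}.$$

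Because $F$ depends only on the concatenated word, $\Delta(\mathcal C)=\mathbb E\big[F(X)\prod_\gamma\psi_\gamma\big]$.

Now take Hoeffding decompositions with respect to the cell words. Call a set $S$ of cells *admissible* for $\mathcal C$ if $S\subseteq V(\mathcal C)$ and $S$ meets every window. The $\psi_\gamma$ have mean zero and depend on disjoint sets of cells, so their product has components only on admissible sets. Cauchy–Schwarz gives

$$\Delta(\mathcal C)^2\le(60/\beta^2)^K\sum_{S\text{ admissible}}\mathbb EF_S^2.\tag{7}$$

**Step 5: summation.** Fix a nonempty $S$ and a size $K\le L$. If $S$ is admissible for $\mathcal C$, then $V(\mathcal C)$ contains $S$, and each maximal interval of $V(\mathcal C)$ meets $S$. Such a set is determined by distributing its $K-|S|$ remaining cells among the left and right sides of the cells of $S$. The number of choices is at most

$$\binom{K+|S|-1}{2|S|-1}\le4^K.$$

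By (5) and (7), the coefficient of $\mathbb EF_S^2$ in (4) is at most

$$\sum_{K\ge1}4^K\cdot0.3\,e^K\left(\frac{60}{1600}\right)^K\le0.3.$$

So configurations with $K\le L$ contribute at most $0.3\operatorname{Var}F(X)$.

For $K>L$ we use $|\Delta(\mathcal C)|\le2^K\|F\|_\infty$ and apply (5) to the set of all cells. These configurations contribute at most

$$0.3\,(4e/\rho^2)^L\|F\|_\infty^2\le0.3\,\beta^{2L}\|F\|_\infty^2.\qquad∎$$

It remains to pass from Poisson sample sizes to fixed ones.

*Proof of Theorem 1.* Privacy is Lemma 4.1. First let $j=1$, and set

$$L=\lceil24n\ln(1/\beta)/\beta\rceil,\qquad m=\theta N,\qquad\lambda=\beta L/m.$$

Since $\beta\le1/2$, we have $33n\le L\le25n\ln(1/\beta)/\beta$. Thus $m\ge10^6d^2L$.

Let $B\sim\mathrm{Bin}(N,\theta\lambda)$ and $q=\Pr[B\ge n]$. Both $B$ and $|X|$ have mean $\beta L\ge2n$. Chernoff's bound gives

$$1-q\le\beta^{3n},\qquad\Pr[|X|<n]\le\beta^{3n}.\tag{8}$$

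Fix a word $\omega_0\in A^n$ and put $T_0=T-T(\omega_0)$. For $|\omega|\ge n$, let $\overline T(\omega)$ be the average of $T_0$ over the $\binom{|\omega|}n$ subsequences of $\omega$ of length $n$. For shorter words let $\overline T(\omega)=0$. Define

$$F=\overline T/q,\qquad\widetilde T(Z)=T(\omega_0)+\langle\nu(Z),F\rangle.\tag{9}$$

This is linear in $T$ and does not involve the population.

Let $t=\mathbb ET_0(W_n)$. By Lemma 4.2, $\mathbb E\,\nu(Z)$ is the law of $W_B$. For $r\ge n$, a uniformly chosen length-$n$ subsequence of $W_r$ is distributed as $W_n$. Hence $\mathbb E\langle\nu(Z),F\rangle=t$, which proves (a).

For (b), let $v=\operatorname{Var}T(W_n)$. By (1), $(T(\omega)-\mathbb ET)^2\le\beta^{-n}v$ for every $\omega$. Therefore $t^2\le\beta^{-n}v$ and $\|T_0\|_\infty^2\le4\beta^{-n}v$. Jensen's inequality and (8) give

$$\mathbb E(\overline T(X)-t)^2\le v+\beta^{3n}t^2\le\tfrac54v.$$

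Using $q\ge7/8$ and $L\ge33n$, we get

$$\operatorname{Var}F(X)+\beta^{2L}\|F\|_\infty^2\le2v,\qquad(\mathbb EF(X)-t)^2\le\beta^{6n}t^2/q^2\le v/20.$$

With $\mathrm{Poi}(m)$ kept users, Lemma 4.3 now gives $\mathbb E(\langle\nu(Z),F\rangle-t)^2\le0.65v$. The actual number of kept users is $\mathrm{Bin}(N,\theta)$, and given that number the two experiments coincide. By [11],

$$\operatorname{Var}\widetilde T(Z)\le0.65v/(1-\theta)\le v.$$

For general $j$, let $T':A^{jn}\to\mathbb R$ average $T$ over all length-$n$ subsequences. Split $jn$ users into $j$ disjoint batches and average the $j$ values of $T$. The conditional expectation of this average given $W_{jn}$ is $T'(W_{jn})$. So $T'$ has the same mean as $T$ and variance at most $v/j$. Apply the case $j=1$ to $T'$. ∎

Audits are often specified by a tolerance $\alpha$ and a failure probability $\delta$. Theorem 1 transfers these guarantees with an overhead that depends on neither. The proof is in Appendix A.

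**Corollary 4.4.** *Let $\delta\le1/4$ and $N\ge80\kappa n$, and let $\mathcal P$ be a set of populations with $\beta$-overlap.*

*(a) If a rank test on $n$ users decides a hypothesis with error probability at most $\delta$ throughout $\mathcal P$, so does a test based on the report.*

*(b) If a rank statistic on $n$ users estimates a real-valued metric within $\alpha>0$ with probability at least $1-\delta$ throughout $\mathcal P$, then a statistic of the report estimates it within $5\alpha/2$ with the same guarantee.*

### 4.3 Result: Auditing Without Overlap

Exact equality of opportunity says that, among qualified users, the label is independent of the score. An auditor who tests this hypothesis need not assume anything about how it might fail.

**Theorem 2.** *Let $0<\epsilon\le1$. Let $\mathcal H_0$ be a nonempty set of populations in which the label is independent of the score and each label has probability at least $\beta$. Let $\mathcal H_1$ be any nonempty set of populations. Suppose a rank test on $n$ users distinguishes $\mathcal H_0$ from $\mathcal H_1$ with both error probabilities at most $\delta\le1/4$. Then a randomized test based on the report does the same whenever*

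$$N\ge2\cdot10^6\cdot\frac{\ln(1/\beta)}{\beta}\cdot\frac n\epsilon.$$

We prove this in Appendix B. Unlike (9), the test is obtained from a minimax theorem and is not explicit.

For general hypotheses the overlap assumption cannot be removed, even by a mechanism that uses score values.

**Theorem 3.** *Let $d=2$, $0<\beta\le10^{-5}$, $n\ge60/\beta$ and $0<\epsilon\le1$. Consider any $\epsilon$-DP mechanism on $N$ i.i.d. users with the following property. Whenever a rank test on $n$ users distinguishes two populations with $\beta$-overlap with both errors at most $1/5$, some test on the mechanism's output does so with both errors at most $1/4$. Then*

$$N\ge\frac{\beta^{-1/4}}{30000}\cdot\frac n\epsilon.$$

The proof is in Appendix C. Together with Corollary 4.4, it shows that the optimal audience size is $\Theta(n/\epsilon)$ for two groups and each fixed $\beta\le10^{-5}$. Taking $\beta=60/n$ for large $n$ gives the bound $\Omega(n^{5/4}/\epsilon)$ when no overlap is assumed.

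## 5 Related Work

**Auditing and privacy:** The framework and the question of constant overhead come from Imana et al. [1]. Their bound is much smaller than ours for their metric, and has no factor $1/\epsilon$ in its stated range. Theorem 3 shows that a report serving all rank tests must pay that factor. Later work studies deployed private fairness measurement [15] and strategic or deceptive providers [16, 17].

**Private tests and estimators:** Couch et al. [2] and Awan and Wang [3] privatize particular rank and Kolmogorov–Smirnov statistics. Kim and Schrab [4] calibrate private permutation tests. Kim [5] obtains sharp rates for smooth two-sample testing, with a finer dependence on $\epsilon$ than ours. Each of these mechanisms is designed for a specified test. Bell et al. [18] estimate pairwise U-statistics from locally randomized data. Suresh [19] gives one private release for several symmetric properties of a discrete distribution, using estimators of low sensitivity.

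**Unbiased post-processing:** The closest general result to Theorem 1 that we know is by Hillebrand et al. [9], building on Calmon et al. [20]. They estimate any subexponential function of a histogram without bias from its discrete Laplace release, and show that the variance can grow exponentially with the dimension. Their target is a function of the fixed dataset. Ours is the expectation of a statistic on a sample smaller by a constant factor, and this allows a variance bound with no dependence on dimension.

**Sources of the techniques:** Our tags are a form of randomized response [21], and the decoys act as a privacy blanket [22]. Weights whose self-convolution is bounded by a multiple of themselves are classical [23]. Random deletion has been used to certify robustness in edit distance [24]. The damping of high-order terms by subsampling goes back to Hoeffding [12], and the counting in Lemma 4.3 follows the style of cluster expansions [25]. Appendix B adapts the coordinatewise comparison of less noisy channels [26]. Appendix C uses the coupling principle behind private testing lower bounds [27].

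## 6 Implications and Future Work

For rank-based questions about one piece of content, a platform can issue one report and a regulator can keep it. Later auditors can apply their own metrics with no further loss of privacy, and under overlap they inherit the guarantee of Theorem 1.

Formula (9) can take exponential time to evaluate. It takes polynomially many arithmetic operations when $T$ is computed by a polynomial-size automaton that reads the ranking from left to right. A dynamic program then tracks the automaton's state, the length of the retained word and the length of the selected subsequence. This covers two-group Mann–Whitney statistics, runs and top-$k$ counts.

Practical constants remain an open problem. So does the exact dependence on overlap, which for two groups lies between $\beta^{-1/4}$ and $\beta^{-1}\log(1/\beta)$. Reports covering many pieces of content, and platforms that deviate from the protocol, are outside our analysis.

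## 7 Conclusion

The constant-factor cost of privacy found in [1] for one metric extends to all rank statistics at once when groups overlap. A single $\epsilon$-DP report on $O(n/\epsilon)$ users reproduces the expectation of every rank statistic of $n$ users, with no increase in variance. Tests of exact equality of opportunity need no overlap in their alternatives, while general audits provably do.

## References

1. B. Imana, A. Korolova, J. Heidemann. Having your privacy cake and eating it too: Platform-supported auditing of social media algorithms for public interest. *PACM HCI* 7(CSCW1), 2023. arXiv:2207.08773.
2. S. Couch, Z. Kazan, K. Shi, A. Bray, A. Groce. Differentially private nonparametric hypothesis testing. *CCS*, 2019.
3. J. Awan, Y. Wang. Differentially private Kolmogorov–Smirnov-type tests. arXiv:2208.06236.
4. I. Kim, A. Schrab. Differentially private permutation tests. arXiv:2310.19043.
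5. I. Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.
6. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
7. B. Cai, C. Daskalakis, G. Kamath. Priv'IT: Private and sample efficient identity testing. *ICML*, 2017.
8. A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512.
9. Q. Hillebrand, J. Imola, R. Pagh, S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.
10. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
11. L. Dümbgen, J. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *Statist. Probab. Lett.*, 2020.
12. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
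13. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
14. G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.
15. O. Osoba et al. Productionized fairness measurement under privacy constraints. arXiv:2606.27558.
16. F. Burnat. Differentially private auditing under strategic response. arXiv:2605.07674.
17. A. Godinot, S. Azogagh, J. Ferry, S. Gambs. Manipulation-proof oblivious audits against deceptive model providers. arXiv:2608.04365.
18. J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. *AISTATS*, 2020.
19. A. T. Suresh. Differentially private anonymized histograms. *NeurIPS*, 2019.
20. F. Calmon, E. Du, C. Dwork, B. Finley, G. Franguridi. Debiasing functions of private statistics in postprocessing. *FORC*, 2025.
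21. S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
22. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
23. J. Chover, P. Ney, S. Wainger. Functions of probability measures. *J. Analyse Math.*, 1973.
24. Z. Huang et al. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. arXiv:2302.01757.
25. R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 1986.
26. Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
27. J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*, 2018.
28. M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

## Appendix A: Tests and Confidence Guarantees

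We prove Corollary 4.4 by applying Theorem 1 with $j=80$. Let $I$ be a rank test that differs from a value $b\in\{0,1\}$ with probability $p\le1/4$. Its counterpart has mean within $1/4$ of $b$ and variance at most $p/80$. Chebyshev's inequality gives

$$\Pr\big[\mathbb 1\{\widetilde I>1/2\}\ne b\big]\le16p/80=p/5.\tag{10}$$

This proves (a).

For (b), let $T$ be the estimator and $\varphi$ the true value of the metric. For $i\in\mathbb Z$, put $I_i=\mathbb 1\{|T-i\alpha|\le3\alpha/2\}$. Only finitely many of these functions are nonzero. The auditor returns any $i\alpha$ with $\widetilde I_i>1/2$, or an arbitrary value if there is none.

If $i\alpha$ is the multiple of $\alpha$ nearest to $\varphi$, then $\Pr[I_i=0]\le\delta$. If $|i\alpha-\varphi|>5\alpha/2$, then $I_i=1$ only when $|T-\varphi|>\alpha$. At most four of the $I_i$ equal 1 at once. So for these distant indices, the probabilities $\Pr[I_i=1]$ are each at most $\delta$ and sum to at most $4\delta$. By (10), the auditor fails with probability at most $(\delta+4\delta)/5=\delta$. ∎

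## Appendix B: Testing Exact Equality of Opportunity

We prove Theorem 2. Put $m=\theta N$ and, in this appendix, $\lambda=\beta/72$. Then $\lambda m\ge150\,n\ln(1/\beta)$. The raw test rejects $\mathcal H_0$ on some word, so (1) gives $\delta\ge\beta^n$.

Fix finitely supported priors on $\mathcal H_0$ and $\mathcal H_1$, and let $Q_0,Q_1$ be the resulting laws of the whole experiment. The *affinity* of a discrete observation is $\sum_o\sqrt{Q_0(o)Q_1(o)}$. It is an upper bound on the smallest sum of the two error probabilities of a test based on that observation. We show that the report has affinity at most $\delta$.

**Two channels.** Each of the $M$ sites of the report holds a label or a decoy. The *tag channel* is the one the platform applies to these sites. The *erasure channel* reveals a label with probability $\lambda$ and otherwise outputs $\bot$. It always maps a decoy to $\bot$. We will replace the tag channel by the erasure channel one site at a time.

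**The length is rarely large.** The law of $M$ is the same for all populations. For $k\sim h$ we have $\mathbb E(3/2)^k\le1.025$. Hence $\mathbb E(3/2)^M\le1.025\,e^{0.5375m}$, and Markov's inequality gives

$$\Pr[M>2m]\le2e^{-m/4}\le2\delta^5.\tag{11}$$

**Every label remains plausible under $Q_0$.** Fix $M\le2m$, a site $t$, and outputs $o$ at the other sites, each produced by either channel. We claim that

$$Q_0(\text{site }t\text{ holds label }a\mid M,o)\ge\beta/2\qquad\text{for all }a\in A.\tag{12}$$

It suffices to prove this for one population in $\mathcal H_0$, since mixing preserves the bound. Given the pattern of real and decoy sites, the labels are then i.i.d. So it suffices to show that site $t$ is real with conditional probability at least $1/2$.

A pattern with $r$ real sites and bursts $k_0,\dots,k_r$ has prior probability $\Pr[\mathrm{Bin}(N,\theta)=r]\prod_ih(k_i)$. Take a pattern in which $t$ lies in a burst of length $k$, and make that whole burst real. The joint probability of the pattern and $o$ changes in three ways:

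- The burst factors are multiplied by $h(0)^{k+1}/h(k)=(16c)^k(k+1)^2$.
- The binomial factor is multiplied by at least $((1-2\theta)/2)^k\ge0.49^k$, since $r+k\le2\theta N$.
- The likelihood of $o$ is at least $2^{-k}$ times its old value. In either channel, every output is at least half as likely from a real site as from a decoy.

The new probability is thus at least $3^k(k+1)^2$ times the old one. Each resulting pattern has at most $k$ preimages with burst length $k$. The conditional odds that $t$ is a decoy are therefore at most $\sum_{k\ge1}k\,3^{-k}/(k+1)^2<1$. This proves (12).

**Comparison at one site.** Suppose $(M,o)$ has positive probability under both laws, and let $q^i_a=Q_i(\text{site }t\text{ holds }a\mid M,o)$. Put $D^2=\sum_a(q^1_a-q^0_a)^2$. For a channel at site $t$, let $H$ be the sum of squared differences between the square roots of its two output laws. The conditional affinity is $1-H/2$.

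The tag channel outputs $s$ with probability $2^{-d}(1+\frac12\sum_as_aq^i_a)\le\frac32\,2^{-d}$. Therefore

$$H_{\rm tag}\ge2^{-d}\sum_s\frac{\big(\sum_as_a(q^1_a-q^0_a)\big)^2}{24}=\frac{D^2}{24}.$$

For the erasure channel, (12) and $d\le1/\beta$ give

$$H_{\rm erase}\le\frac{2\lambda D^2}\beta+\frac{\lambda^2dD^2}{4(1-\lambda)}\le\frac{3\lambda D^2}\beta=\frac{D^2}{24}.$$

Multiply the conditional affinities by $\sqrt{Q_0(M,o)Q_1(M,o)}$ and sum over $o$. This shows that no replacement decreases the affinity. By (11), the affinity of the report is at most $2\delta^5$ plus the affinity of the all-erasure observation.

**Testing from erasures.** The unerased labels are distributed as $W_B$ with $B\sim\mathrm{Bin}(N,\theta\lambda)$. Since $\lambda m\ge102n$, Chernoff's bound gives $\Pr[B<51n]\le e^{-\lambda m/8}\le\beta^{5n}\le\delta^5$.

When $B\ge51n$, choose 51 disjoint length-$n$ subsequences uniformly at random. For each population they are independent copies of $W_n$. The majority vote of the raw test on them errs with probability at most $(4\delta(1-\delta))^{51/2}\le\delta^5$. Here we used $4\delta(1-\delta)\le\delta^{1/5}$ for $\delta\le1/4$.

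Both errors are thus at most $2\delta^5$. Applying Cauchy–Schwarz on the acceptance and rejection regions bounds the affinity of the all-erasure observation by $2\sqrt{2\delta^5}$. The report therefore has affinity at most $2\sqrt{2\delta^5}+2\delta^5\le\delta$.

**One test for all priors.** The set of reports is countable, so the randomized tests form a compact convex set in the product topology. The sum of the two errors is affine and continuous both in the test and in the pair of mixture laws. Under these conditions the minimax theorem [28] allows us to exchange the minimum over tests with the supremum over priors. It yields one test whose two errors sum to at most $\delta$ for every pair of populations. ∎

## Appendix C: Lower Bound on the Number of Users

We prove Theorem 3. Let $A=\{0,1\}$, $K=\lfloor1/(240\sqrt\beta)\rfloor\ge1$ and $w=\lceil30/(\beta K)\rceil$. Then $30\le\beta Kw\le60$, so $Kw\le n$.

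For $\sigma\in\{\pm1\}^K$, define $\sigma(y)=\sigma_i$ when $(i-1)w<y\le iw$ with $1\le i\le K$, and $\sigma(y)=0$ otherwise. In the population $P_\sigma$, the position $U$ is uniform, the score is $-U$, and the label is 1 with probability $\beta(2+\sigma(nU))$. Every $P_\sigma$ has $\beta$-overlap.

**The raw ranking separates $P_\sigma$ from $P_{-\sigma}$.** Let $G^*$ be the sum of $\sigma(nU)$ over users with label 1. Under $P_{\pm\sigma}$ it has mean $2\beta w\sum_i\sigma_i\pm\beta Kw$ and variance at most $3\beta Kw$. Comparing it with $2\beta w\sum_i\sigma_i$ gives error probability at most $3/(\beta Kw)\le1/10$.

Let $G$ be the same sum with each user's rank in place of $nU$. This is a rank statistic. For a boundary $b=iw$, consider the users for whom exactly one of $nU\le b$ and $\text{rank}\le b$ holds. Their number is distributed as $|\mathrm{Bin}(n,b/n)-b|$, which has mean at most $\sqrt{Kw}$. Given the positions, each has label 1 with probability at most $3\beta$. Summing over the $K$ boundaries,

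$$\Pr[G\ne G^*]\le3\beta K\sqrt{Kw}\le3K\sqrt{60\beta}<1/10.$$

So for every $\sigma$, a rank test separates $P_\sigma$ from $P_{-\sigma}$ with both errors at most $1/5$.

**A private output from few users fails on some pair.** Let $q_\sigma$ be the density of the mechanism's output under $P_\sigma$, with respect to a common dominating measure. If $\sigma$ and $\sigma'$ differ in one sign, then $P_\sigma$ and $P_{\sigma'}$ have total variation distance $\tau=2\beta w/n\le120/(Kn)$.

Fix all users but one. As the remaining user varies, the probability of any output event varies by a factor of at most $e^{2\epsilon}$. Changing that user's law from $P_{\sigma'}$ to $P_\sigma$ therefore multiplies the probability by at most $1+\tau(e^{2\epsilon}-1)\le e^{7\epsilon\tau}$. Doing this for all $N$ users gives

$$q_\sigma\le e^\eta q_{\sigma'}\quad\text{almost everywhere},\qquad\eta=\frac{840\,\epsilon N}{Kn}.$$

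The same holds with $\sigma$ and $\sigma'$ exchanged. Hence $(\sqrt{q_\sigma}-\sqrt{q_{\sigma'}})^2\le(q_\sigma+q_{\sigma'})\eta^2/4$, and the integral of the left side is at most $\eta^2/2$.

Take $\sigma$ uniform. The Efron–Stein inequality [13] on the cube states that $\operatorname{Var}g\le\frac14\sum_i\mathbb E(g(\sigma)-g(\sigma^i))^2$, where $\sigma^i$ has sign $i$ flipped. Applying it at each output gives

$$\mathbb E_\sigma\int(\sqrt{q_\sigma}-\sqrt{q_{-\sigma}})^2\le4\int\operatorname{Var}_\sigma\sqrt{q_\sigma}\le K\eta^2/2.$$

For some $\sigma$, the two output laws therefore have total variation distance at most

$$\eta\sqrt{K/2}\le\frac{600\,\epsilon N}{n\sqrt K}.$$

A test with both errors at most $1/4$ requires this distance to be at least $1/2$. Since $K\ge1/(480\sqrt\beta)$, we conclude that

$$N\ge\frac{n\sqrt K}{1200\,\epsilon}\ge\frac{\beta^{-1/4}}{30000}\cdot\frac n\epsilon.\qquad∎$$
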